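# Finite-Sample Inference for Treatment Effects Conditional on Generalized Principal Strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Huang, Moon, Santos, Shaikh and Vytlacil proposed a test for treatment effects in instrumental variable models with restricted response types, and proved that it has correct asymptotic level. With $m$ cells and $n$ observations, their theorem requires comparable cell probabilities, a range condition, $m\log^3n=o(n)$, a rate for a penalty, and an anti-concentration condition. We construct a modified test, still computed by linear programming, whose size is at most $\alpha<1/2$ for every $n$, every $m$ and every null distribution, assuming only i.i.d. sampling. Under the hypotheses of their theorem, and with matching tuning, the probability that their test rejects while ours does not tends to zero uniformly. If their cell and range conditions hold and $m\log m=o(n)$, then our test, suitably tuned, attains the Neyman–Pearson bound against local violations of a single binding inequality. No anti-concentration is needed for this. The constants in the test are explicit but large.

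## 1 Introduction

We study inference on treatment effects when the treatment and the instrument are discrete and some response types are ruled out. Bai, Huang, Moon, Santos, Shaikh and Vytlacil (2024), henceforth BHMSSV, reduce this problem to testing whether a vector of $m$ conditional cell probabilities lies in a known polytope. Their main inference result, Theorem 4.2, shows that the bootstrap test of Fang, Santos, Shaikh and Torgovitsky (2023) has uniform asymptotic level $\alpha$. It assumes that all cell probabilities are of order $1/m$, that a range condition holds, that $m\log^3n=o(n)$, and that a penalty vanishes fast enough. It also assumes anti-concentration, which can be the most restrictive requirement. For the average treatment effect under instrument monotonicity it can force $m=o(n^{1/3})$; see Example 3.1.

Our main result removes all five assumptions and replaces the asymptotic guarantee by one that holds at each sample size. We modify the test by padding the cell counts, drawing Gaussian vectors in place of bootstrap samples, and selecting moments with the unrestricted estimator. Theorem 3.1 shows that, with an explicit adjustment of the critical value, the size is at most $\alpha$ under i.i.d. sampling alone.

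Two further results describe the power when the cell and range conditions of BHMSSV hold and the tuning is chosen appropriately. By Theorem 3.2, the new test asymptotically rejects whenever theirs does, under the hypotheses of their theorem. Their theorem is therefore a corollary of ours. By Theorem 3.3, the new test is asymptotically most powerful at regular boundary points of the null hypothesis as long as $m\log m=o(n)$, whether or not anti-concentration holds.

The key step is a coupling of a multinomial vector with a Gaussian vector. Outside a small event, the error is dominated in convex order by a Gaussian vector whose scale depends on neither $n$ nor the cell probabilities. The error can then be absorbed by dilating a convex acceptance region, whatever its shape. BHMSSV bound the coupling error in the supremum norm, and use anti-concentration to absorb it.

The closest finite-sample method is that of Song, Guo, Chan and Richardson (2024), who project a confidence region for all cell probabilities in the categorical instrumental variable model. That method is conservative, as is the split likelihood ratio test of Wasserman, Ramdas and Balakrishnan (2020). Bai, Ponomarev, Santos, Shaikh, Tabord-Meehan and Torgovitsky (2026) allow unknown coefficients and growing dimension, but split the sample and give an asymptotic guarantee. Our contribution is to obtain finite-sample validity and first-order efficiency together, in high dimension.

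Several ingredients come from earlier work. The penalty is a form of the moment selection of Andrews and Soares (2010). Spending part of the level on a preliminary confidence statement goes back to Berger and Boos (1994). Andrews and Shi (2013) and Deng (2020) also enlarge critical values. Conditional quantile coupling is due to Komlós, Major and Tusnády (1975), and we use a Gaussian comparison found in Fogarty (2026).

Section 2 describes the model and the existing test. Section 3 contains the results for discrete outcomes, and Section 4 treats general outcomes. Appendix A proves the theorems, using auxiliary lemmas from Appendix B.

## 2 Setup and Notation

Until Section 4, the outcome $Y$, treatment $D$ and instrument $Z$ take values in finite sets $\mathcal Y,\mathcal D,\mathcal Z$. The response type $R=((Y(d))_d,(D(z))_z)$ is independent of $Z$ and lies in a known set $\mathcal R$. The parameter is $E[g(R)\mid R\in\mathcal R']$, with identified set $\Theta_0(P)$ when $(Y,D,Z)\sim P$. We consider only distributions with $P_z\equiv P\{Z=z\}>0$ for all $z$. Given $\theta_0$, let $\mathbf P_0$ be the set of all such $P$ with $\theta_0\in\Theta_0(P)$, which we take to be nonempty. Throughout, the sample is i.i.d. of size $n$ and $\alpha\in(0,1/2)$.

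Let $\mathcal M$ be the set of cells $j=(y,d,z)$ that some response type in $\mathcal R$ can generate, and let $m=|\mathcal M|$. All distributions considered are supported on $\mathcal M$. The cells with instrument value $z$ form the *arm* $\mathcal M_z$, of size $m_z$. When $j$ and $z$ appear together, $z$ is the arm of $j$. We write $P_j$ for the probability of cell $j$ and $p_j=P_j/P_z$. The cell and arm counts are $N_j$ and $n_z$, and $\hat p_j=N_j/n_z$.

Let $\mathcal S\subset\mathbf R^{\mathcal M}$ be the set of vectors that are probability vectors on each arm, and $H$ the space of vectors summing to zero on each arm. The matrix $A$ has one column for each $r\in\mathcal R$. This column consists of the indicators $I\{y(d)=y,d(z)=d\}$ for $(y,d,z)\in\mathcal M$, followed by $1$ and $(g(r)-\theta_0)I\{r\in\mathcal R'\}$. Set
$$\mathcal C=\{q\in\mathcal S: Ax=(q',1,0)'\text{ for some }x\ge0\}.$$
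Theorem 4.1 of BHMSSV states that $P\in\mathbf P_0$ implies $p\in\mathcal C$, and that every $P$ with $p\in\mathcal C$ is a limit of elements of $\mathbf P_0$.

Call an affine function $t(q)=t_0+t\cdot q$, where $t\cdot q=\sum_{j\in\mathcal M}t_jq_j$, *valid* if $t\le0$ on $\mathcal C$. Let $\mathcal T_{\max}$ be the cone of all valid functions. Let $\mathcal T_A\subseteq\mathcal T_{\max}$ consist of the functions $q\mapsto(q',1,0)u$ with $u\in\operatorname{range}(A)$ and $A'u\le0$. Given a convex cone $\mathcal T\subseteq\mathcal T_{\max}$ and weights $w$, put $\|t\|_w=\sum_jw_j|t_j|$ and
$$S_w(x,q,\lambda)=\sup\{t\cdot x+\lambda t(q):t\in\mathcal T,\ \|t\|_w\le1\},\qquad x\in H,\ q\in\mathcal S,\ \lambda\ge0.$$
For $\mathcal T_A$ and $\mathcal T_{\max}$ this is a linear program. It is nonnegative, convex in $x$, and positively homogeneous in $(x,\lambda)$. If $q\in\mathcal C$, it is nonincreasing in $\lambda$.

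For a positive vector $v$, let $\Gamma_v$ be a vector of independent $N(0,v_j^2)$ variables conditioned to lie in $H$. Then
$$\operatorname{Var}(t\cdot\Gamma_v)=\min_{(a_z)}\sum_jv_j^2(t_j-a_z)^2.\tag{1}$$
Let $w(v)$ be the vector of standard deviations of the coordinates of $\Gamma_v$. By (1), both $w(v)$ and the covariance of $\Gamma_v$ are monotone in $v$.

The test of BHMSSV takes a simple form in this notation. Substitute $u=\sqrt n(AA')^\dagger s$ in their definitions, and set $\mathcal T=\mathcal T_A$ and $\hat\omega_j^2=\hat p_j(1-\hat p_j)/n_z$. Their statistic and its bootstrap version are
$$T_n=S_{\hat\omega}(0,\hat p,1),\qquad T_n^*=S_{\hat\omega}(\hat p^*-\hat p,\hat p^{\rm r},\lambda_n).$$
Here $\hat p^*$ is the nonparametric bootstrap version of $\hat p$ and $\lambda_n\in[0,1]$ is a nonrandom penalty. The restricted estimator $\hat p^{\rm r}$ minimizes $\sup\{|t(\hat p)-t(q)|:t\in\mathcal T_A,\|t\|_{\hat\omega}\le1\}$ over $q\in\mathcal C$. We denote the minimum by $\Delta_n$. Their test is $\phi_n=I\{T_n>\hat c_n\}$, where $\hat c_n$ is the conditional $(1-\alpha)$-quantile of $T_n^*$.

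We now record their assumptions, which we need only for asymptotic statements. In such statements the model, $\theta_0$ and the class $\mathbf P$ may depend on $n$.

**Assumption 2.1** (BHMSSV, Assumption 4.1). (i) $((\hat p-p)',0,0)'\in\operatorname{range}(A)$ with probability tending to one, uniformly in $P\in\mathbf P$. (ii) Uniformly in $n$, $P\in\mathbf P$, $j$ and $z$, the quantities $mP_j$ and $|\mathcal Z|P_z$ are bounded away from zero and infinity, and $p_j$ is bounded away from one.

Under this assumption, write $v^P_j=(p_j/(nP_z))^{1/2}$, $\Gamma=\Gamma_{v^P}$, $\omega=w(v^P)$ and $\sigma^2(t)=\operatorname{Var}(t\cdot\Gamma)$. Let $\mathcal E$ be the set of extreme points of
$$\Big\{u\in\operatorname{range}(A):A'u\le0,\ \sum_{j\in\mathcal M}\omega_j|u_j|\le1\Big\},$$
viewed as affine functions. Let $\bar\sigma$ be the largest and $\underline\sigma$ the smallest positive value of $\sigma$ on $\mathcal E$, and let $\mathrm{med}$ be the median of $\max_{t\in\mathcal E}t\cdot\Gamma$. Put $\mathcal A(P)=(\mathrm{med}+\bar\sigma)/\underline\sigma^2$, or zero if $\sigma$ vanishes on $\mathcal E$.

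**Assumption 2.2** (BHMSSV, rate conditions and Assumption A.1). The sequence $\xi_n=(m\log^3n/n)^{1/2}\vee\lambda_n\sqrt{\log m}$ satisfies $\xi_n\to0$ and $\xi_n\sup_{P\in\mathbf P}\mathcal A(P)\to0$.

Theorem 4.2 of BHMSSV states that Assumptions 2.1 and 2.2 imply $\limsup_n\sup_{P\in\mathbf P\cap\mathbf P_0}E_P[\phi_n]\le\alpha$.

## 3 Inference with Discrete Outcomes

Fix a convex cone $\mathcal T\subseteq\mathcal T_{\max}$ and nonrandom numbers $\lambda\in[0,1/8]$ and $\eta\in(0,\alpha/4]$. With $\zeta_\alpha=\Phi^{-1}(1-\alpha)$, define
$$\kappa=\sqrt{2\log(1/\eta)},\qquad\tau=\sqrt{2\log(5m/\eta)},\qquad K=12(\tau+3)\Big(1+\frac{1+\kappa}{\zeta_\alpha}\Big).$$
We pad the square roots of the counts by $K$:
$$\hat v_j=\frac{\sqrt{N_j}+K}{n_z},\qquad\hat w=w(\hat v),\qquad\hat\epsilon=\frac{K}{K+\min_j\sqrt{N_j}}.$$
The statistic and its simulated counterpart are
$$\tilde T=S_{\hat w}(0,\hat p,1),\qquad\tilde T^*=S_{\hat w}(\Gamma_{\hat v},\hat p,\lambda).$$
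Let $\zeta_0=\Phi^{-1}(1-\alpha+3\eta)$ and $\zeta^*=\zeta_0+2\lambda\kappa$. Let $\tilde c$ be the $\Phi(\zeta^*)$-quantile of $\tilde T^*$ given the data. Our test is
$$\tilde\phi_n=I\{\tilde T>(1+\hat\epsilon)^2\tilde c\},$$
with the convention that it does not reject if some $n_z$ is zero.

**Theorem 3.1.** *For every $n$, every model as in Section 2, and every $\mathcal T,\lambda,\eta$ as above, the following hold.*

*(i)* $\sup_{P\in\mathbf P_0}E_P[\tilde\phi_n]\le\alpha$.

*(ii) For any $P$, condition on instrument values with all $n_z\ge1$. The test rejects with probability at least $1-2\eta$ if some $t\in\mathcal T$ satisfies*
$$t(p)>50\tau\sum_j|t_j|\Big(\sqrt{p_j/n_z}+K/n_z\Big).$$
*For $\mathcal T=\mathcal T_{\max}$, such a $t$ exists whenever*
$$\min_{q\in\mathcal C}\sum_j\frac{n_z}{n}|p_j-q_j|>50\tau\Big(\sqrt{m/n}+Km/n\Big).$$

Part (i) allows cells of probability zero and allows $m$ to exceed $n$. Inverting the test gives a confidence region that covers each point of $\Theta_0(P)$ with probability at least $1-\alpha$. Part (ii) shows that empty or rare cells do not make the test trivial.

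For sharper statements about power, let $\lambda$ and $\eta$ depend on $n$.

**Assumption 3.1.** $\mathcal T=\mathcal T_A$, $\lambda\le\eta\to0$, and $\rho\equiv K\sqrt{m/n}\to0$.

Suppose $r_n=(m\log m/n)^{1/2}\to0$. For any $\lambda\to0$, the choice $\eta=\lambda\vee\sqrt{r_n}$ gives $\rho=O(r_n\log(1/r_n))$, so Assumption 3.1 can be met.

**Theorem 3.2.** *Let Assumption 2.1 hold, and take $\mathcal T=\mathcal T_A$ and $\lambda=2\lambda_n$.*

*(i) Under Assumption 3.1, for every fixed $\delta>0$,*
$$\sup_{P\in\mathbf P}P\{T_n>(1+\delta)\hat c_n,\ \tilde\phi_n=0\}\to0.$$

*(ii) Under Assumption 2.2, with $\eta=\lambda\vee n^{-1/2}$,*
$$\sup_{P\in\mathbf P}P\{\phi_n=1,\ \tilde\phi_n=0\}\to0.$$

The suprema include both null and alternative distributions. Thus, wherever the theorem of BHMSSV applies, finite-sample validity costs no asymptotic power. Combining Theorems 3.1(i) and 3.2 also gives a result for their own statistic and bootstrap.

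**Corollary 3.1.** *If Assumption 2.1 holds, $m\log m=o(n)$ and $\lambda_n\to0$, then for every fixed $\delta>0$,*
$$\limsup_n\sup_{P\in\mathbf P\cap\mathbf P_0}P\{T_n>(1+\delta)\hat c_n\}\le\alpha.$$
*If Assumption 2.2 also holds, one may take $\delta=0$.*

The last assertion is their Theorem 4.2. We next compare $\tilde\phi_n$ with all other tests.

**Theorem 3.3.** *Let Assumptions 2.1 and 3.1 hold with $\rho=o(\lambda)$. Let $P=P^{(n)}\in\mathbf P$, and let $t^\circ$ be a sequence of valid functions with $\sigma(t^\circ)>0$ and $t^\circ(p)/\sigma(t^\circ)\to h\in[0,\infty)$. Suppose that, for some fixed $\beta\in(0,1)$,*
$$\{q\in\mathcal S:t^\circ(q)\le0,\ |q_j-p_j|\le\beta p_j\text{ for all }j\}\subseteq\mathcal C.\tag{2}$$
*Then $E_P[\tilde\phi_n]\to\Phi(h-\zeta_\alpha)$. Every sequence of tests $\phi_n'$ of level $\alpha$ on $\mathbf P_0$ satisfies $\limsup_nE_P[\phi_n']\le\Phi(h-\zeta_\alpha)$.*

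Condition (2) says that only one inequality binds near $p$. The choice $\lambda=\eta=\sqrt{r_n}$ meets the tuning requirements whenever $m\log m=o(n)$.

**Example 3.1.** Let $D$ and $Z$ be binary with $D(1)\ge D(0)$, let $\mathcal Y=\{0,1/k,\dots,1\}$, and let the parameter be $E[Y(1)-Y(0)]$. Then $m=4(k+1)$. The set $\mathcal C$ is defined by $q_{y1|1}\ge q_{y1|0}$, $q_{y0|0}\ge q_{y0|1}$ and $\underline\theta(q)\le\theta_0\le\bar\theta(q)$, where
$$\underline\theta(q)=\sum_y(yq_{y1|1}-yq_{y0|0}-q_{y1|0}),\qquad\bar\theta(q)=\sum_y(yq_{y1|1}-yq_{y0|0}+q_{y0|1}).$$
Suppose the three compliance types are equally likely, with uniform potential outcomes, and $\theta_0=\underline\theta(p)-h\sigma(\underline\theta)$. Assumption 2.1 holds, part (i) because $\mathcal C$ has interior in $\mathcal S$. Condition (2) holds for large $n$ with $t^\circ=\underline\theta-\theta_0$ and $\beta=1/4$. Our test is therefore valid for all $m$ and, suitably tuned, asymptotically optimal for $m\log m=o(n)$.

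Assumption 2.2 is much more restrictive here. The facet $t^\circ$ gives a point of $\mathcal E$ with standard deviation of order $m^{-1/2}$, while the valid function $-q_j$ keeps $\bar\sigma$ bounded away from zero. So $\mathcal A(P)$ is at least of order $m$, and Assumption 2.2 requires $m^3=o(n)$. ∎

**Remark 3.1.** We have not optimized the constants. For $\alpha=0.05$, $\eta=0.005$ and $m=20$, we get $K\approx320$, so the padding is negligible only for cell counts well above $10^5$. At ordinary sample sizes the test is valid but very conservative. ∎

## 4 Inference with General-Valued Outcomes

Now let $\mathcal Y\subseteq\mathbf R$ be arbitrary and let $g$ be bounded. Fix a measurable partition of $\mathcal Y$ into $L$ sets. Theorem 5.1 of BHMSSV gives a known matrix $A_L$ such that, under the null hypothesis, the conditional probabilities of the binned data lie in
$$\mathcal C_L=\{q\in\mathcal S:A_Lx=(q',1,0,0)'\text{ for some }x\ge0\}.$$
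The proof of Theorem 3.1(i) uses the null hypothesis only through $p\in\mathcal C$, so it applies without change.

**Corollary 4.1.** *For bounded $g$, every $n$ and every nonrandom finite partition, the test $\tilde\phi_n$ applied to the binned data and to $\mathcal C_L$ has size at most $\alpha$.*

No relation between $L$ and $n$ is needed, and no condition on the density of $Y$.

## Appendix A: Proof of Main Results

Write $V\preceq V'$ if $E\varphi(V)\le E\varphi(V')$ for all convex $\varphi$. We use three elementary facts, in which $G$ is a centered Gaussian vector.

- Centered Gaussian vectors with ordered covariances are ordered by $\preceq$.
- If $V\preceq aG$ and $V'\preceq bG$ with $a,b>0$, then $V+V'\preceq(a+b)G$, whatever their dependence.
- If $V\preceq aG$ and $\ell$ is linear with $\operatorname{Var}\ell(G)\le1$, then $P\{\ell(V)>as\}\le e^{-s^2/2}$ for $s\ge0$.

For a closed convex neighborhood $B$ of zero in $H$, let $\|x\|_B=\inf\{a>0:x\in aB\}$. This gauge is sublinear but need not be symmetric. Put $X=\hat p-p$.

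### A.1 Proof of Theorem 3.1

Condition on the instrument values, and suppose all $n_z\ge1$. The arms are then independent multinomial samples. Define
$$v_j^0=\frac{\sqrt{n_zp_j}+K-\tau}{n_z},\qquad b=\min_jn_zv^0_j,\qquad\vartheta=\frac{9(\tau+3)}b,\qquad\epsilon_0=\frac{3K}{4b}.$$
Since $K\ge12\tau$, we have $b\ge11K/12\ge11\tau$, and hence $2\tau/b\le\vartheta\le\epsilon_0<1$. Write $w^0=w(v^0)$ and $\Gamma^0=\Gamma_{v^0}$, and let $\gamma$ be the law of $\Gamma^0$.

Take $G$ and $W$ from Lemma B.2. By (1),
$$\operatorname{Cov}G\le\operatorname{Cov}\Gamma^0,\qquad W\preceq\vartheta\Gamma^0,\qquad G+W\preceq2\Gamma^0.\tag{3}$$
Let $E_1$ be the event that $X=G+W$ and $|\sqrt{N_j}-\sqrt{n_zp_j}|\le\tau$ for all $j$. Lemmas B.1(i) and B.2 give $P(E_1^c)\le5me^{-\tau^2/2}=\eta$. On $E_1$ we have $n_zv_j^0\le n_z\hat v_j\le n_zv_j^0+2\tau$, so
$$v^0\le\hat v\le(1+\epsilon_0)v^0,\qquad w^0\le\hat w\le(1+\epsilon_0)w^0,\qquad\epsilon_0\le\frac K{b+2\tau}\le\hat\epsilon.\tag{4}$$

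*Part (i).* Let $p\in\mathcal C$ and $f(x)=S_{w^0}(x,p,1/2)$. This is a finite convex function on $H$ with $f\ge f(0)=0$. Let $c$ be the $\Phi(\zeta_0)$-quantile of $f(\Gamma^0)$, and let $B=\{f\le c\}$. We bound the statistic above, and the critical value below, in terms of $c$.

By Lemma B.3(iii), the event $E_2=\{G\in B\}$ has probability at least $1-\alpha+3\eta$. By (3), Lemma B.3(i) and Gaussian concentration,
$$E\exp(s\|W\|_B/\vartheta)\le E\exp(s\|\Gamma^0\|_B)\le\exp\Big(s\big(1+\zeta_\alpha^{-1}\big)+\frac{s^2}{2\zeta_\alpha^2}\Big),\qquad s\ge0.$$
Since $\epsilon_0=\vartheta(1+(1+\kappa)/\zeta_\alpha)$, the event $E_3=\{\|W\|_B\le\epsilon_0\}$ has probability at least $1-\eta$. On $E_1\cap E_2\cap E_3$ we have $X\in(1+\epsilon_0)B$. Therefore
$$\tilde T\le S_{w^0}(X,p,1)\le S_{w^0}\Big(X,p,\frac{1+\epsilon_0}2\Big)=(1+\epsilon_0)f\Big(\frac X{1+\epsilon_0}\Big)\le(1+\epsilon_0)c.\tag{5}$$
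If $c=0$, the test does not reject on this event and we are done.

Suppose $c>0$. The level set $\{f=c\}$ is the boundary of $B$ and has measure zero, so $\gamma(B)=\Phi(\zeta_0)$. Lemma B.3(ii) gives a linear $\ell$ with $\operatorname{Var}\ell(\Gamma^0)\le1$ and $\gamma(B-y)\le\Phi(\zeta_0+\ell(y))$ for all $y$. By (3), the event $E_4=\{\ell(G+W)\le2\kappa\}$ has probability at least $1-\eta$.

Fix a realization in $E_1\cap E_4$. By (4) and $\lambda\le1/2$,
$$\tilde T^*=S_{\hat w}(\Gamma_{\hat v}+\lambda X,p,\lambda)\ge\frac{f(\Gamma_{\hat v}+\lambda X)}{1+\epsilon_0}.$$
Put $B'=\{f\le(1+\epsilon_0)\tilde c\}$. Then $\Gamma_{\hat v}$ lies in the closed convex set $B'-\lambda X$ with probability at least $\Phi(\zeta^*)>1/2$. Since $v^0\le\hat v$, Lemma B.3(iii) gives $\gamma(B'-\lambda X)\ge\Phi(\zeta^*)$.

If $(1+\epsilon_0)\tilde c<c$, then $B'\subset B$ and, by continuity of $f$, the difference contains a nonempty open set. This would give the contradiction
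$$\gamma(B'-\lambda X)<\gamma(B-\lambda X)\le\Phi(\zeta_0+2\lambda\kappa)=\Phi(\zeta^*).$$
Hence $c\le(1+\epsilon_0)\tilde c$. By (4) and (5), the test does not reject on $E_1\cap\dots\cap E_4$. The complement of this event has probability at most $\eta+(\alpha-3\eta)+\eta+\eta=\alpha$.

*Part (ii).* Coordinates in arms with a single cell vanish on $H$, and we omit them from maxima. We have $\tilde T^*\le\max_j|\Gamma_{\hat v,j}|/\hat w_j+\lambda\tilde T$. The maximum has median at most $\tau$ and is a 1-Lipschitz function of a standard Gaussian vector. By Gaussian isoperimetry, its $\Phi(\zeta^*)$-quantile is at most $\tau+\zeta^*$. This is at most $3\tau$, because $\zeta_0\le\Phi^{-1}(1-\eta)\le\kappa\le\tau$. As $\hat\epsilon\le1$ and $\lambda\le1/8$,
$$\tilde\phi_n=0\ \Longrightarrow\ \tilde T\le4(3\tau+\tilde T/8)\ \Longrightarrow\ \tilde T\le24\tau.\tag{6}$$

By (3), with probability at least $1-2\eta$, the event $E_1$ holds and $|X_j|\le2\tau w_j^0$ for all $j$. Since $w^0\le v^0$, the hypothesis gives $t(p)>50\tau\|t\|_{w^0}$. Then $t(\hat p)>48\tau\|t\|_{w^0}\ge24\tau\|t\|_{\hat w}$, and the test rejects by (6).

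For the last assertion, the minimax theorem gives a valid $t$ with $|t_j|\le n_z/n$ such that $t(p)$ equals the stated minimum. It remains to note that $\sum_j\sqrt{n_zp_j}\le\sqrt{mn}$. ∎

### A.2 Preliminaries for Theorems 3.2 and 3.3

Let Assumptions 2.1 and 3.1 hold and let $n$ be large. Constants $C$ and all order symbols are uniform in $P\in\mathbf P$. Write $|x|_\infty=\max_j|x_j|/\omega_j$. Assumption 2.1(ii) gives
$$m_z\asymp m/|\mathcal Z|,\qquad p_j\asymp1/m_z,\qquad\omega_j\asymp v_j^P\asymp p_j\sqrt{m/n}.\tag{7}$$

Let $\mathcal G$ be the event that $|\sqrt{N_j}-\sqrt{nP_j}|\le\tau$ for all $j$. By Lemma B.1(i) it has probability at least $1-\eta$. On $\mathcal G$,
$$\hat v_j/v_j^P,\ \hat w_j/\omega_j,\ \hat\omega_j/\omega_j=1+O(\rho),\qquad\hat\epsilon\le C\rho,\qquad|X|_\infty\le C\tau.\tag{8}$$

Consider the three vectors $X$, $\hat p^*-\hat p$ and $\Gamma_{\hat v}$, the last two conditionally on data in $\mathcal G$. Each can be coupled with a copy of $\Gamma$ so that, outside an event of probability $2\eta$, it equals
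$$\Gamma+V,\qquad\text{where }V\preceq C\rho\,\Gamma.\tag{9}$$

To see this, first let $v_j/v_j^P=1+O(\rho)$. In coordinates that make $\Gamma$ standard, (1) shows that $\Gamma_v$ has the law of $J\Gamma$ for a symmetric $J$ with $\|J-I\|\le C\rho$. This proves (9) for $\Gamma_{\hat v}$. For the other two vectors, condition on the relevant arm sizes. By Lemma B.1(i), these are $nP_z(1+O(\rho))$ outside an event of probability $\eta$, on which we set $V=0$. Now apply Lemma B.2, and treat its Gaussian term as above.

By (9) and a union bound, outside an event of probability $2\eta$,
$$|\Gamma|_\infty\le\tau,\qquad|V|_\infty\le C\rho\tau.\tag{10}$$

### A.3 Proof of Theorem 3.2

In part (ii) we have $\kappa\le\tau\le C\sqrt{\log n}$. Hence $\rho\tau\le C\xi_n$ and $\eta\le C\xi_n$, so Assumption 3.1 holds in both parts.

Fix data in $\mathcal G$ with $\tilde\phi_n=0$. By (6) and (8), $T_n\le C\tau=o(\sqrt{n/m})$. Since $t(\hat p)\le T_n\|t\|_{\hat\omega}$ on $\mathcal T_A$, the minimax theorem gives $u$ with $|u_j|\le T_n\hat\omega_j$ and $t(\hat p)-t\cdot u\le0$ for all $t\in\mathcal T_A$. Lemma B.5(ii) then gives $q$ with $|q-\hat p|_\infty\le CT_n$ and $t(q)\le0$ for all $t\in\mathcal T_A$. By Lemma B.5(i), $q\in\mathcal C$. Hence
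$$\Delta_n\le CT_n\le C\tau.\tag{11}$$
Let $\bar c$ be the conditional $\Phi(\zeta^*)$-quantile of $S_{\hat\omega}(\Gamma_{\hat v},\hat p^{\rm r},2\lambda_n)$. Replacing $\hat p$ by $\hat p^{\rm r}$ in the penalty changes $S_{\hat\omega}$ by at most $\lambda\Delta_n$. So (8), (11) and $\tilde\phi_n=0$ imply
$$T_n\le(1+C\rho)\bar c+C\lambda T_n.\tag{12}$$

*Part (i).* We may assume $\delta\le1$. Put $a=1+\delta/2$, and fix $0<\zeta_1<\zeta_\alpha<\zeta_2$ with $\zeta_2/\zeta_1<a$. For any $c>\hat c_n$, the set
$$B=\{x\in H:S_{\hat\omega}(x,\hat p^{\rm r},\lambda_n)\le c\}$$
is a closed convex neighborhood of zero. It contains $\hat p^*-\hat p$ with conditional probability at least $1-\alpha$.

Let $s$ be the larger of $1$ and the $\Phi(\zeta_1)$-quantile of $\|\Gamma\|_B$. Lemma B.3(i), applied to $sB$, gives $E\|\Gamma\|_B\le Cs$. Hence $E\|\pm V\|_B\le C\rho s$ in (9). Applying (9) to $\hat p^*-\hat p$ and using Markov's inequality,
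$$P\{\|\Gamma\|_B\le1+s\sqrt\rho\}\ge1-\alpha-2\eta-C\sqrt\rho\ge\Phi(\zeta_1).$$
Thus $s\le1+s\sqrt\rho$, and $s=1+o(1)$.

By Lemma B.3(i) again, $P\{\|\Gamma\|_B\le s\zeta_2/\zeta_1\}\ge\Phi(\zeta_2)$. Applying (9) to $\Gamma_{\hat v}$ gives
$$P\{\Gamma_{\hat v}\in aB\}\ge\Phi(\zeta_2)-2\eta-C\sqrt\rho\ge\Phi(\zeta^*),$$
because $\zeta^*\to\zeta_\alpha$. These bounds hold for all $n$ beyond a threshold that does not depend on $c$, $P$ or the data.

For $x\in aB$ we have $S_{\hat\omega}(x,\hat p^{\rm r},2\lambda_n)\le S_{\hat\omega}(x,\hat p^{\rm r},a\lambda_n)\le ac$. Letting $c\downarrow\hat c_n$ gives $\bar c\le a\hat c_n$. By (12), $T_n\le(1+\delta)\hat c_n$ for large $n$. Since $P(\mathcal G^c)\le\eta$, part (i) follows.

*Part (ii).* Put $e_n=(\rho+\lambda)\tau+\eta$ and $F(x)=S_\omega(x,p,\lambda_n)$. Let $\chi(\zeta)$ be the $\Phi(\zeta)$-quantile of $F(\Gamma)$, which is nonrandom. The function $F$ is 1-Lipschitz for $|\cdot|_\infty$, and so also for the Euclidean norm that standardizes $\Gamma$. By Gaussian isoperimetry, $\chi$ is 1-Lipschitz.

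By (8) and (11),
$$|S_{\hat\omega}(x,\hat p^{\rm r},\lambda_n)-F(x)|\le Ce_n\qquad\text{whenever }|x|_\infty\le2\tau.$$
Also $\zeta^*-\zeta_\alpha\le Ce_n$, and lowering the penalty from $2\lambda_n$ to $\lambda_n$ can only raise $\bar c$. So (9) and (10) give
$$\hat c_n\ge\chi(\zeta_\alpha)-Ce_n,\qquad\bar c\le\chi(\zeta_\alpha)+Ce_n.$$
If moreover $\phi_n=1$, these bounds, (11) and (12) yield
$$0<T_n\le C\tau,\qquad|T_n-\chi(\zeta_\alpha)|\le Ce_n.\tag{13}$$
It remains to show that (13) is unlikely.

Let $\mathcal E'$ consist of the members of $\mathcal E$ that are positive somewhere on $\mathcal S$. The polyhedron defining $\mathcal E$ contains no line, so finite linear suprema over it are attained on $\mathcal E$. If $\mathcal E'$ is empty, (13) is impossible. Otherwise, on $\mathcal G$, (13) gives $T_n=\max_{t\in\mathcal E'}t(\hat p)+O(\rho\tau)$. Applying (9) and (10) to $X$,
$$P\{\phi_n=1,\tilde\phi_n=0\}\le C\eta+P\Big\{\Big|\max_{t\in\mathcal E'}\big(t(p)+t\cdot\Gamma\big)-\chi(\zeta_\alpha)\Big|\le Ce_n\Big\}.$$

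Let $\sigma_0=\min_{t\in\mathcal E'}\sigma(t)$ and $\mathcal A'=(\mathrm{med}+\bar\sigma)/\sigma_0^2$. Nonzero extreme points have $\|t\|_\omega=1$, so Lemma B.5(iii) gives $\sigma_0\ge1/(Cm)$, and in particular $\sigma_0\ge\underline\sigma$. Since $\mathrm{med}+\bar\sigma\le C\sqrt{\log m}$,
$$\mathcal A'\le\min\{\mathcal A(P),Cm^3\}.$$
The variable $\max_{t\in\mathcal E}t\cdot\Gamma$ is nonnegative with variance at most $\bar\sigma^2$, so its mean is at most $\mathrm{med}+\bar\sigma$. Apply Lemma B.4 with $L=L_0(\mathrm{med}+\bar\sigma)/\sigma_0$, where $L_0\ge1$ is arbitrary. With Markov's inequality, it bounds the last probability by $1/L_0+CL_0e_n\mathcal A'$.

Finally, $e_n\le C\xi_n+C\lambda\sqrt{\log(1/\lambda)}$, where the second term is zero if $\lambda=0$. If $\lambda\ge m^{-6}$, this term is at most $C\xi_n$. If $\lambda<m^{-6}$, its product with $\mathcal A'$ is at most $C\sqrt{\lambda\log(1/\lambda)}\to0$. Thus $e_n\mathcal A'\to0$ uniformly by Assumption 2.2. Let $n\to\infty$ and then $L_0\to\infty$. ∎

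### A.4 Proof of Theorem 3.3

By Lemma B.5(i), we may take $t^\circ\in\mathcal T_A$. Write $\sigma=\sigma(t^\circ)\le\|t^\circ\|_\omega$ and $h_n=t^\circ(p)/\sigma$. We claim that on $\mathcal G$, for $\lambda'\in\{\lambda,1\}$ and $x\in H$ with $|x|_\infty\le2\tau$,
$$S_{\hat w}(x,\hat p,\lambda')=\frac{(t^\circ\cdot x+\lambda't^\circ(\hat p))_+}{\|t^\circ\|_{\hat w}}.\tag{14}$$
The inequality $\ge$ is immediate. For the reverse, put
$$y=\hat p+x/\lambda',\qquad c=t^\circ(y)_+/\|t^\circ\|_{\hat w},\qquad u_j=c\,\hat w_j\operatorname{sgn}(t_j^\circ).$$
Both $|y-p|_\infty$ and $|u|_\infty$ are $O(\tau/\lambda)=o(\sqrt{n/m})$. Lemma B.5(ii) and (7) give $q$ with $t^\circ(q)\le0$ and $\max_j|q_j/p_j-1|=o(1)$. By (2), $q\in\mathcal C$. The identity in Lemma B.5(ii) then gives $t(y)\le t\cdot u\le c\|t\|_{\hat w}$ for all $t\in\mathcal T_A$. This proves (14).

By (9), $t^\circ(\hat p)/\sigma\Rightarrow N(h,1)$. By (9), (10) and (14), with probability tending to one,
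$$\frac{\|t^\circ\|_{\hat w}}\sigma\,\tilde T=\Big(\frac{t^\circ(\hat p)}\sigma\Big)_+,\qquad\frac{\|t^\circ\|_{\hat w}}\sigma\,\tilde c=\zeta_\alpha+o_P(1).$$
Since $\hat\epsilon=o_P(1)$, the power tends to $\Phi(h-\zeta_\alpha)$.

For the upper bound, let $\bar t_z=\sum_{j\in\mathcal M_z}p_jt_j^\circ$ and
$$q_j=p_j-h_n(v_j^P)^2(t_j^\circ-\bar t_z)/\sigma.$$
Then $q-p\in H$, $t^\circ(q)=0$, and
$$|q_j/p_j-1|\le|h_n|(nP_j)^{-1/2}\to0,\qquad n\sum_jP_j(q_j/p_j-1)^2=h_n^2.$$
So $q\in\mathcal C$ by (2). The distribution with cell probabilities $P_zq_j$ is therefore a limit of elements of $\mathbf P_0$. By continuity of its power function, $\phi_n'$ rejects there with probability at most $\alpha$. The last display, a Taylor expansion and the Lindeberg theorem show that the log-likelihood ratio of this distribution to $P$ converges under $P$ to $N(-h^2/2,h^2)$. Le Cam's third lemma and the Neyman–Pearson lemma give the bound. ∎

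## Appendix B: Auxiliary Lemmas

**Lemma B.1.** *Let $N$ be binomial with parameters $k$ and $\pi$, and let $s^2=k\pi(1-\pi)$.*

*(i) $P\{|\sqrt N-\sqrt{k\pi}|>\tau\}\le2e^{-\tau^2}$ for all $\tau>0$.*

*(ii) If $N$ is the quantile transform of a standard normal variable $U$, then $|N-k\pi-sU|\le1+U^2$.*

*Proof.* Put $\nu=k\pi$. Chernoff's bound for either tail at $x$ is at most $\exp(-x\log(x/\nu)+x-\nu)\le\exp(-(\sqrt x-\sqrt\nu)^2)$. This gives (i).

For (ii), assume $s>0$, since otherwise the claim is trivial. For $x\in[0,k]$, let
$$\psi(x)=\operatorname{sgn}(x-\nu)\Big(2x\log\frac x\nu+2(k-x)\log\frac{k-x}{k-\nu}\Big)^{1/2}.$$
The theorem of Zubkov and Serov (2013) gives $\Phi(\psi(i))\le P\{N\le i\}\le\Phi(\psi(i+1))$ for integers $0\le i<k$. Let $U'$ be $U$ clipped to $[\psi(0),\psi(k)]$, and let $x=\psi^{-1}(U')$ and $d=x-\nu$. Those inequalities give $|N-x|\le1$.

By Taylor's theorem, $d^2=U'^2x^*(k-x^*)/k$ for some $x^*$ between $\nu$ and $x$. The map $y\mapsto y(k-y)/k$ is 1-Lipschitz, so $|d^2-s^2U'^2|\le|d|U'^2$. As $d$ and $U'$ have the same sign, $|d-sU'|\le U'^2$. This settles the case $U=U'$.

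If $U>U'$, then $d=k-\nu\ge s^2$. Hence $d-sU\le U'^2\le U^2$ and $sU-d\le sU-s^2\le U^2/4$. The case $U<U'$ is symmetric. ∎

**Lemma B.2.** *Let the arms be independent multinomial samples of fixed sizes $n_z\ge1$, with arbitrary $p\in\mathcal S$, and let $\tau>0$. On one probability space there are $\hat p$, a centered Gaussian vector $G$ with the covariance of $\hat p$, and a vector $W$, such that*
$$P\{\hat p-p\ne G+W\}\le3me^{-\tau^2/2},\qquad W\preceq9(\tau+3)\Gamma_v\quad\text{with }v_j=1/n_z.$$

*Proof.* Convex order is preserved under independent products, so it suffices to treat one arm. List its cells of positive probability in the order $p_1\ge\dots\ge p_k$. Subscripts $\ge j$ and $>j$ denote tail sums, and $\pi_j=p_j/p_{\ge j}$.

Take independent standard normals $U_1,\dots,U_{k-1}$. Successively let $N_j$ be the quantile transform of $U_j$ to the binomial law with parameters $N_{\ge j}=n_z-\sum_{i<j}N_i$ and $\pi_j$. The last cell receives the remaining observations. The resulting counts are multinomial.

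Let $h_j$ be the vector with entry $1$ at $j$, entries $-p_i/p_{>j}$ at $i>j$, and zeros elsewhere. Taking successive conditional expectations of the count vector gives the martingale decomposition
$$n_z(\hat p-p)=\sum_{j<k}(N_j-\pi_jN_{\ge j})h_j.$$
The $j$th coefficient has variance $s_j^2=n_zp_{\ge j}\pi_j(1-\pi_j)$. So $G=n_z^{-1}\sum_js_jU_jh_j$ has the required covariance.

Define
$$r_j=(N_j-\pi_jN_{\ge j}-s_jU_j)\,I\big\{|\sqrt{N_{\ge j}}-\sqrt{n_zp_{\ge j}}|\le\tau\big\}.$$
The indicator depends only on the past $U_1,\dots,U_{j-1}$, so $r_j$ has conditional mean zero. By Lemma B.1(ii), $|r_j|\le1+U_j^2+\tau|U_j|/2$.

Let $\tilde r_j=r_j$ on $\{|U_j|\le\tau\}$. On the complement, let $\tilde r_j$ be the mean of $r_j$ given the past and $\{|U_j|>\tau\}$. Then $\tilde r_j$ still has conditional mean zero. Given $|U_j|>\tau$, the means of $|U_j|$ and $U_j^2$ are at most $\tau+1/\tau$ and $\tau^2+2$. In all cases, therefore,
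$$2|\tilde r_j|\le7+3\tau|U_j|.$$
Set $W=n_z^{-1}\sum_j\tilde r_jh_j$. Lemma B.1(i) and a union bound give the first assertion.

Let $\varepsilon$ be an independent random sign and $U$ a standard normal variable. Given the past, symmetrization yields
$$\tilde r_j\preceq2\varepsilon\tilde r_j\preceq7\varepsilon+3\tau\varepsilon|U_j|\preceq(9+3\tau)U.$$
The last step uses $7\varepsilon\preceq9U$, which follows from Jensen's inequality because $9E|U|>7$. Replacing the $\tilde r_j$ one at a time, from last to first, gives $n_zW\preceq3(\tau+3)\sum_jU_jh_j$.

It remains to bound the covariance of $\sum_jU_jh_j$. We have $t\cdot h_j=t_j-\sum_{i>j}p_it_i/p_{>j}$. The weights $p_i$ are nonincreasing, so summation by parts bounds the absolute value of this average by
$$M_j=\max_{1\le l\le k-j}\frac1l\sum_{i=j+1}^{j+l}|t_i|.$$
The one-sided maximal inequality of Hardy and Littlewood (1930) gives $\sum_jM_j^2\le4\sum_jt_j^2$. Hence $\sum_j(t\cdot h_j)^2\le9\sum_jt_j^2$. The left side is unchanged when a constant is subtracted from all $t_j$, so (1) gives the second assertion. ∎

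The next lemma collects known Gaussian facts. The dilation bound in (i) goes back to Landau and Shepp (1970), and for (iii) see Fogarty (2026). We include short proofs.

**Lemma B.3.** *Let $\Gamma$ be standard Gaussian on a Euclidean space, with law $\gamma$, and let $B$ be closed and convex.*

*(i) If $\gamma(B)\ge\Phi(\zeta)$ with $\zeta>0$, then $\|\cdot\|_B$ is $\zeta^{-1}$-Lipschitz, $E\|\Gamma\|_B\le1+\zeta^{-1}$, and $\gamma(aB)\ge\Phi(a\zeta)$ for $a\ge1$.*

*(ii) If $\gamma(B)=\Phi(\zeta)$ with $\zeta\in\mathbf R$, there is a linear $\ell$ with $\operatorname{Var}\ell(\Gamma)\le1$ and $\gamma(B-y)\le\Phi(\zeta+\ell(y))$ for all $y$.*

*(iii) If $\gamma(B)>1/2$ and $G$ is centered Gaussian with $\operatorname{Cov}G\le\operatorname{Cov}\Gamma$, then $P\{G\in B\}\ge\gamma(B)$.*

*Proof.* (i) Every half-space containing $B$ has measure at least $\Phi(\zeta)$, so $B$ contains the centered ball of radius $\zeta$. This gives the Lipschitz bound. The variable $\|\Gamma\|_B$ has median at most $1$ and variance at most $\zeta^{-2}$, which bounds its mean. Finally, $aB$ contains the $(a-1)\zeta$-neighborhood of $B$, so Gaussian isoperimetry gives the last claim.

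(ii) Ehrhard's (1983) inequality says that $\Phi^{-1}\circ\gamma$ is concave under Minkowski averages of convex sets. So $y\mapsto\Phi^{-1}(\gamma(B-y))$ is concave. It is 1-Lipschitz by the Neyman–Pearson lemma. Take $\ell$ to be a supergradient at zero.

(iii) Suppose first that $G$ is nondegenerate. We may assume $P\{G\in B\}=\Phi(\zeta)$ with $\zeta$ finite. Write $\Gamma=G+G'$ with $G'$ an independent centered Gaussian vector. Applying (ii) to $G$ gives
$$\tfrac12<\gamma(B)\le E\Phi(\zeta+\ell(G'))=\Phi\big(\zeta/\sqrt{1+\operatorname{Var}\ell(G')}\big).$$
Thus $\zeta>0$ and $\gamma(B)\le\Phi(\zeta)$. In general, apply this with covariance $(1-s)\operatorname{Cov}G+s\operatorname{Cov}\Gamma$, let $s\downarrow0$, and use the portmanteau theorem for the closed set $B$. ∎

The proof of the following lemma uses the conditioning argument of Chernozhukov, Chetverikov and Kato (2015).

**Lemma B.4.** *Let $U_1,\dots,U_k$ be jointly Gaussian standard normal variables, and let $a_i\in\mathbf R$ and $\sigma_i\ge\sigma_0>0$. For $x\in\mathbf R$ and $e,L\ge0$,*
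$$P\Big\{\big|\max_i(a_i+\sigma_iU_i)-x\big|\le e\Big\}\le P\{\max_iU_i>L\}+2e(1+L)/\sigma_0.$$

*Proof.* Put $b_i=(x+e-a_i)/\sigma_i$ and $d=2e/\sigma_0$. The event on the left implies $\max_i(U_i-b_i)\in[-d,0]$. Among identical variables $U_i$, keep one with the smallest $b_i$. The maximizer is then almost surely unique.

Condition on the residuals of the other variables regressed on $U_i$. Since all their correlations with $U_i$ are below one, $i$ is the maximizer exactly when $U_i$ exceeds a threshold $s_i$. For $s_i<s\le L$, the normal density at $s$ is at most $(1+L)(1-\Phi(s_i))$. Hence
$$P\{i\text{ is the maximizer},\ U_i\in[b_i-d,b_i],\ U_i\le L\}\le d(1+L)P\{i\text{ is the maximizer}\}.$$
Sum over $i$. ∎

**Lemma B.5.** *Let Assumption 2.1 hold and $m=o(n)$. There is a constant $C$ such that the following hold for large $n$ and all $P\in\mathbf P$.*

*(i) $\mathcal T_A$ consists of the valid $t$ with $\sum_{j\in\mathcal M_z}t_j=t_0$ for all $z$. Every valid function agrees on $p+H$ with a member of $\mathcal T_A$.*

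*(ii) Let $y\in p+H$ satisfy $|y_j|\le2p_j$, and let $u\in\mathbf R^{\mathcal M}$ satisfy $|u|_\infty\le C^{-1}\sqrt{n/m}$. There are $a\in[-1/2,1/2]$ and $q\in p+H$ with $|q-y|_\infty\le C|u|_\infty$ and*
$$t(y)-t\cdot u=(1+a)t(q)\qquad\text{for all }t\in\mathcal T_A.$$

*(iii) If $t\in\mathcal T_A$ is positive somewhere on $\mathcal S$, then $\|t\|_\omega\le Cm\,\sigma(t)$.*

*Proof.* (i) Let $\iota_z\in\mathbf R^{m+2}$ equal $1$ on arm $z$, $-1$ in coordinate $m+1$, and $0$ elsewhere. Then $A'\iota_z=0$.

Suppose that, for infinitely many $n$, some $u$ with $A'u=0$ has $u_j\ne u_k$ within one arm. Given $N_j+N_k$ and the other counts, the equation $\sum_{i\in\mathcal M}u_i(\hat p_i-p_i)=0$ holds for at most one value of $N_j$. The conditional law of $N_j$ is binomial with variance tending to infinity in probability. So the equation holds with probability tending to zero, contrary to Assumption 2.1(i).

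For large $n$, therefore, every null vector of $A'$ is a combination of the $\iota_z$ plus a null vector supported on the last two coordinates. Pairing the latter with $(q',1,0)'$ for some $q\in\mathcal C$ shows that its coordinate $m+1$ vanishes. Its last coordinate can be nonzero only if the last row of $A$ is zero.

By Farkas' lemma, $t$ is valid exactly when $A'((t_j)_j,t_0,s)'\le0$ for some $s$. We may take $s=0$ if the last row of $A$ is zero. Since $\operatorname{range}(A)$ is the orthogonal complement of the null space of $A'$, the description of $\mathcal T_A$ follows. For the second claim, subtract from a valid $t$ its orthogonal projection on the span of the $\iota_z$. This does not change $t$ on $p+H$.

(ii) Put
$$s_z=\sum_{j\in\mathcal M_z}u_j,\qquad a=-\frac{\sum_zs_z/m_z}{1+\sum_z1/m_z},\qquad a_z=-\frac{s_z+a}{m_z},\qquad q_j=\frac{y_j-u_j-a_z}{1+a}.$$
By (7), $|a|\le\max_z|s_z|=O(|u|_\infty\sqrt{m/n})$, which is at most $1/2$ if $C$ is large. We have $\sum_za_z=a$ and $q\in p+H$, and the identity follows from (i). Finally, $(1+a)(q_j-y_j)=-ay_j-u_j-a_z$, and each term on the right is $O(|u|_\infty\omega_j)$ by (7).

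(iii) Let $d$ be the largest difference between two coefficients $t_j$ in the same arm. Suppose the coefficients in each arm had a common strict sign. By (i) this would be the sign of $t_0$, and $t$ would have that sign throughout $\mathcal S$. That is impossible, because $t\le0$ on $\mathcal C$ and $t$ is positive somewhere.

So $|t_j|\le d$ throughout some arm, and $|t_0|\le d\max_zm_z$. By (i) and (7), every coefficient satisfies $|t_j|\le|t_0|/m_z+d=O(d)$. Hence $\|t\|_\omega=O(md\max_j\omega_j)$. By (1), $\sigma(t)\ge d\min_jv_j^P/\sqrt2$. The claim follows from (7). ∎

## References

Andrews, D. W. K. and Shi, X. (2013). Inference based on conditional moment inequalities. *Econometrica* 81, 609–666.

Andrews, D. W. K. and Soares, G. (2010). Inference for parameters defined by moment inequalities using generalized moment selection. *Econometrica* 78, 119–157.

Bai, Y., Huang, S., Moon, S., Santos, A., Shaikh, A. M. and Vytlacil, E. J. (2024). Inference for treatment effects conditional on generalized principal strata using instrumental variables. arXiv:2411.05220, revised version.

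Bai, Y., Ponomarev, K., Santos, A., Shaikh, A. M., Tabord-Meehan, M. and Torgovitsky, A. (2026). Inference for linear systems with unknown coefficients. arXiv:2604.24904.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *JASA* 89, 1012–1016.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162, 47–70.

Deng, H. (2020). Slightly conservative bootstrap for maxima of sums. arXiv:2007.15877.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53, 281–301.

Fang, Z., Santos, A., Shaikh, A. M. and Torgovitsky, A. (2023). Inference for large-scale linear systems with known coefficients. *Econometrica* 91, 299–327.

Fogarty, C. B. (2026). Gaussian comparison above the median. arXiv:2607.06874.

Hardy, G. H. and Littlewood, J. E. (1930). A maximal theorem with function-theoretic applications. *Acta Math.* 54, 81–116.

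Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32, 111–131.

Landau, H. J. and Shepp, L. A. (1970). On the supremum of a Gaussian process. *Sankhyā A* 32, 369–378.

Song, Y., Guo, F. R., Chan, K. C. G. and Richardson, T. S. (2024). The categorical instrumental variable model: characterization, partial identification, and statistical inference. arXiv:2405.09510.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *PNAS* 117, 16880–16890.

Zubkov, A. M. and Serov, A. A. (2013). A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.* 57, 539–544.
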